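\documentclass{amsart}
\usepackage{amssymb,geometry,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G_\epsilon}
\newcommand{\HK}{\mathbb H_{\epsilon,K}}
\newcommand{\ii}{\mathrm i}

\title{The critical bandwidth of graph based Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A graph Laplacian based Gaussian process (GL-GP) is supported on the first $K$ eigenvectors of a graph Laplacian with a Gaussian kernel of bandwidth $\epsilon$. We determine how large $\epsilon\le1$ can be when the inputs have a density, bounded above and below, on a smooth closed $d$-dimensional submanifold of $\R^D$. If $\epsilon$ is a large constant times $K^{-1/d}\sqrt{\log K}$, the first $K$ population eigenfunctions approximate functions of smoothness $s>0$ at the optimal order $K^{-s/d}$. For every bandwidth sequence of larger order, we construct smooth manifolds on which this fails. For regression with $n$ inputs, all labeled, a known noise variance, and any deterministic $\epsilon\ge 2^Dn^{-1/(2s+d)}\sqrt{\log n}$, we find the worst case posterior contraction rate of the optimally tuned GL-GP in the empirical norm, up to a factor of arbitrarily slow growth. At the smallest of these bandwidths it is the minimax rate $n^{-s/(2s+d)}$, with no logarithm. It deteriorates to the ambient rate $n^{-s/(2s+D)}$ already at $\epsilon=n^{-1/(4s+2D)}$, however $K$ and the diffusion time are selected from the data. On real analytic manifolds the loss is at most logarithmic throughout this range.
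\end{abstract}

\maketitle

\section{Introduction}

Suppose that inputs $x_1,\ldots,x_n$ lie on an unknown $d$-dimensional submanifold $M$ of $\R^D$ and that we observe
\begin{equation}\label{model}
y_i=f_0(x_i)+\eta_i,\qquad \eta_i\sim N(0,\sigma^2)\ \text{independently}.
\end{equation}
Dunson, Wu and Wu \cite{DWW} introduced the GL-GP prior for $f_0$. It has three parameters: the bandwidth $\epsilon$ of the kernel that defines the graph, the number $K$ of eigenpairs kept, and a diffusion time $t$. They suggest that $\epsilon$ be matched to the domain, $t$ to the regularity of $f_0$, and $K$ to both. Their contraction theorem \cite[Theorem 6]{DWW} fixes $\epsilon$ and $K$ and assumes that $f_0$ lies in the span $\HK$ of the first $K$ eigenfunctions. The link to general $f_0$ is \cite[Proposition 4]{DWW}, by which $\HK$ approximates the Besov space $B^s_{\infty,\infty}$ at order $K^{-s/d}$. That proposition needs an eigengap condition, which forces $\epsilon=O(K^{-2-20/d})$. We ask how far this restriction can be relaxed, and what is lost beyond that point.

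An example shows that the answer is not determined by the intrinsic geometry. Fix $\epsilon$. On a round circle, a suitably tuned GL-GP estimates a function of smoothness $s$ at the rate $n^{-s/(2s+1)}$, up to a logarithm. We will construct a smooth closed curve in $\R^D$ on which no choice of $K$ and $t$ gives a uniform rate better than $n^{-s/(2s+D)}$. This curve is isometric to a round circle, so the two have the same heat kernel.

Earlier work on regression with graph eigenvectors gives sufficient conditions for optimal rates. Sanz-Alonso and Yang \cite{SY} use many unlabeled points. Green, Balakrishnan and Tibshirani \cite{GBT} obtain minimax rates on manifolds for Sobolev smoothness $s\in\{1,2,3\}$. The closest result is that of Rosa and Rousseau \cite{RR}, who treat every $s>0$, adaptively and up to logarithms, for a $0$--$1$ kernel and a H\"older density. Gaussian processes with a rescaled ambient squared exponential covariance are studied in \cite{YD,TWCD}. The eigenvalues of a fixed Gaussian kernel have upper bounds in terms of $D$ on general bounded sets \cite{Belkin}, and in terms of $d$ on algebraic varieties \cite{AP} and on manifolds with strong bounds on all derivatives \cite{ABRW}. Our examples are inspired by Diederich and Forn{\ae}ss \cite{DF}, who showed that a smooth curve in $\mathbb C^2$ need not be pluripolar, so that polynomials cannot be too small on it. We do not use their theorem. We need a quantitative statement that allows different tangential and normal degrees and that holds at random points, and we prove it directly.

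In this article we give matching upper and lower bounds for the number of eigenvectors needed to reach a given accuracy (Theorems \ref{upper} and \ref{lower}). They hold for the population operator and for the finite graph, from the critical bandwidth up to $\epsilon=1$, and they differ by a factor of arbitrarily slow growth. It follows that the largest order of bandwidth for which the approximation in \cite[Proposition 4]{DWW} holds on all smooth manifolds is exactly
\[
K^{-1/d}\sqrt{\log K}
\]
(Corollary \ref{critical}). For fully labeled data we then find the posterior contraction rate as a function of a deterministic bandwidth in the corresponding range (Theorem \ref{posterior}). At the critical bandwidth it is the exact minimax rate for every $s>0$, with no smoothness assumption on the density.

\section{Graph based Gaussian processes on a manifold}

\begin{assumption}\label{ass}
$M\subset\R^D$ is a smooth, closed and connected submanifold of dimension $1\le d<D$. The probability measure $\sP$ has a density with respect to the volume measure that lies between two positive constants. The points $x_1,\ldots,x_n$, $n\ge3$, are i.i.d.\ from $\sP$, and $0<\epsilon\le1$.
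\end{assumption}

We fix $s>0$ and write $d'=D-d$. Positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, may depend on $M$, the bounds on the density, $s$, $\sigma$, and the data in Definition \ref{lac} below. They never depend on $\epsilon$, $K$, $n$ or the parameter $\omega$ introduced below.

\subsection{The operator and its eigenspaces}
Let $\sQ$ be either $\sP$ or the empirical measure $\sP_n$. With $k_\epsilon(x,y)=\exp(-|x-y|^2/4\epsilon^2)$, put
\[
d_\epsilon(x)=\int k_\epsilon(x,y)\,d\sQ(y),\quad
\rho_\epsilon(x)=\int \frac{k_\epsilon(x,y)}{d_\epsilon(y)}\,d\sQ(y),\quad
T_\epsilon f(x)=\frac1{\rho_\epsilon(x)}\int \frac{k_\epsilon(x,y)}{d_\epsilon(y)}f(y)\,d\sQ(y).
\]
For $\sQ=\sP$ this is the integral operator of \cite{DWW}. For $\sQ=\sP_n$ it is their transition matrix, and $(T_\epsilon-I)/\epsilon^2$ is their graph Laplacian.

The operator $T_\epsilon$ is self-adjoint for the measure $(\rho_\epsilon/d_\epsilon)\,d\sQ$. Since the Gaussian kernel is strictly positive definite, its eigenvalues satisfy $1=\tau_0\ge\tau_1\ge\cdots>0$. Fix any eigenbasis that is orthogonal for this measure, and let $\HK$ be the span of its first $K$ elements. If $\sQ=\sP_n$ and $K\ge n$, we set $\HK=L^2(\sP_n)$ and $\tau_K=0$.

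Let $\mathcal B^s$ be the unit ball of the H\"older--Zygmund space $B^s_{\infty,\infty}(M)$, with a norm that dominates the sup norm. Define
\[
\cE(\epsilon,K)=\sup_{f\in\mathcal B^s}\ \inf_{h\in\HK}\|f-h\|_{L^2(\sQ)}.
\]
For $\sQ=\sP$, let $\cE_\infty(\epsilon,K)\ge\cE(\epsilon,K)$ be the same quantity in the norm of $L^\infty(M)$.

\subsection{The priors}
Let $\sQ=\sP_n$, let $\tilde v_i$ be the eigenvectors normalized in $\ell^2$, and let $\mu_i=(1-\tau_i)/\epsilon^2$. For weights $w_0\ge w_1\ge\cdots\ge w_{n-1}\ge0$, let $\Pi_w$ be the prior $N(0,\mathsf H_w)$ on $(f(x_1),\ldots,f(x_n))$, where
\[
\mathsf H_w=n\sum_{i=0}^{n-1}w_i\,\tilde v_i\tilde v_i^\top .
\]
The GL-GP is the case $w_i=e^{-\mu_it}1_{\{i<K\}}$. Mat\'ern weights and an arbitrary amplitude are also included. We take $\sigma>0$ to be known and write $\|\cdot\|_n$ for the norm of $L^2(\sP_n)$.

\section{Lacunary manifolds}

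Call $\ell:[1,\infty)\to[1,\infty)$ a \emph{gauge} if it is nondecreasing and unbounded and $\ell(y)\le\log(ey)$. A gauge may grow as slowly as we wish. Given a gauge and $0<\kappa\le1$, put
\[
b_j=2^{3^j},\qquad
m_j=\begin{cases}1,&j\le d'+1,\\ \min\{j,\ell(b_{j-d'-2})\},&j\ge d'+2,\end{cases}
\qquad a_j=\kappa\, b_j^{-m_j}.
\]
Let $\mathbf e_1,\mathbf e_2,\ldots$ run cyclically through the standard basis of $\R^{d'}$, and define
\[
g(x)=\sum_{j\ge1}a_j\cos(b_jx)\,\mathbf e_j,\qquad x\in\R.
\]
The $a_j$ decrease, $|g|\le1$, and $g$ is $C^\infty$ because $m_j\to\infty$.

\begin{definition}\label{lac}
$M$ is \emph{$\ell$-lacunary} if, after a rigid motion of $\R^D=\{(x',x'')\in\R^d\times\R^{d'}\}$, there are $\varrho>0$, $\kappa\in(0,1]$ and a polynomial map $p:\R^d\to\R^{d'}$ such that, in the coordinates $u=x'/\varrho$ and $z=x''-p(x')$, the manifold contains both
\[
\Gamma_0=\{u\in[-2,-1]^d,\ z=0\}\quad\text{and}\quad\Gamma_1=\{u\in[0,2\pi]^d,\ z=g(u_1)\}.
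\]
\end{definition}

\begin{proposition}
For every gauge $\ell$ and every $k\ge1$, every manifold as in Assumption \ref{ass} has $\ell$-lacunary perturbations that are arbitrarily small in $C^k$.
\end{proposition}

\begin{proof}
For small $\varrho$, a piece of $M$ is a graph $x''=G(x')$ over $u\in[-9,9]^d$. Take a cutoff $\psi_0(u)$ supported in $(-9,9)^d$ and equal to $1$ on $[-8,8]^d$, and a cutoff $\psi_1(u)$ supported in $(-1,8)^d$ and equal to $1$ on $[0,2\pi]^d$. Replace $G$ by $G+\psi_0(p-G)+\psi_1g(u_1)$, where $p$ is a polynomial close to $G$ in $C^k$ and $\kappa$ is small. A $C^1$-small perturbation of a closed embedded manifold is embedded.
\end{proof}

\section{Theory of the critical bandwidth}

\subsection{The number of eigenvectors needed for a given accuracy}
We measure accuracy by a frequency $\omega$, the target error being $\omega^{-s}$. For
\[
\omega\ \ge\ \omega_\epsilon:=\epsilon^{-1}\sqrt{\log(e/\epsilon)},
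\]
define
\begin{equation}\label{N}
r=\min\{1,\epsilon^2\omega\},\qquad
\cN(\epsilon,\omega)=\omega^d\Big(\frac{\omega r}{\log(e/r)}\Big)^{d'},\qquad
\cN_\ell(\epsilon,\omega)=\frac{\cN(\epsilon,\omega)}{\ell(1/r)^{d'}}.
\end{equation}
At $\omega=\omega_\epsilon$, writing $L=\log(e/\epsilon)$, we have $\omega r=L$ and $\log(e/r)=L-\frac12\log L$. So the ratio $\omega r/\log(e/r)$ starts in $[1,2]$, and it increases with $\omega$. In particular $\omega^d\le\cN\le\omega^D$ and $1/r\le\omega$.

\begin{theorem}\label{upper}
Under Assumption \ref{ass}, there is $C$ such that the following hold whenever $\omega\ge\omega_\epsilon$ and $K\ge C\cN(\epsilon,\omega)$.
\begin{enumerate}[(a)]
\item If $\sQ=\sP$, then $\cE_\infty(\epsilon,K)\le C\omega^{-s}$.
\item If $\sQ=\sP_n$ and $n\ge C\omega^d\log n$, then $\cE(\epsilon,K)\le C\omega^{-s}$ with probability at least $1-1/n$.
\end{enumerate}
If $M$ is real analytic, $\cN$ may be replaced by $\cN_{\rm an}(\epsilon,\omega)=\omega^d\log^d(e+\epsilon^2\omega)$.
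\end{theorem}

\begin{theorem}\label{lower}
Under Assumption \ref{ass}, let $M$ be $\ell$-lacunary. There are $c,C$ such that, whenever $\omega\ge\omega_\epsilon$ and $1\le K\le\frac12\cN_\ell(\epsilon,\omega)$,
\[
\cE(\epsilon,K)\ge c\,\omega^{-s}.
\]
This holds for $\sQ=\sP$. It holds for $\sQ=\sP_n$ with probability at least $1-1/n$ if $n\ge C\cN(\epsilon,\omega)\log n$.
\end{theorem}

The proofs are in Appendices \ref{app:upper} and \ref{app:lower}. Informally, when $r<1$ the eigenfunctions that resolve frequency $\omega$ behave like ambient polynomials of degree $\omega r$ on pieces of $M$ of diameter $r$. Each power of a normal coordinate costs a factor $r$, so about $\omega r/\log(e/r)$ such powers are visible. On $\Gamma_1$ these powers give independent functions and use up eigenvectors. On $\Gamma_0$ they add no resolution. Since Theorem \ref{lower} includes $\sQ=\sP$, unlimited unlabeled data do not remove this approximation error.

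\subsection{The largest admissible bandwidth}

\begin{corollary}\label{critical}
Under Assumption \ref{ass}, let $\sQ=\sP$ and $\epsilon_K=\vartheta_KK^{-1/d}\sqrt{\log K}\le1$.
\begin{enumerate}[(a)]
\item If $\vartheta_K$ equals a sufficiently large constant, then $\cE_\infty(\epsilon_K,K)=O(K^{-s/d})$.
\item If $\vartheta_K\to\infty$, there is a gauge $\ell$ such that $K^{s/d}\cE(\epsilon_K,K)\to\infty$ on every $\ell$-lacunary manifold.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $\omega=\omega_{\epsilon_K}\sim K^{1/d}/(\vartheta_K\sqrt d)$. Then $\cN\le2^{d'}\omega^d$, and Theorem \ref{upper} applies for large $K$.

(b) Choose $\ell$ with $\ell(K)=o(\min\{\vartheta_K^2,K^{1/d}/\log K\})$. Fix $0<\delta<1$ and take $\omega=\delta K^{1/d}$. For large $K$ we have $\omega\ge\omega_{\epsilon_K}$, $1/r\le K$ and $\omega r=\min\{\delta K^{1/d},\delta^2\vartheta_K^2\log K\}$. Hence $\cN_\ell/K\to\infty$. Theorem \ref{lower} gives $\liminf K^{s/d}\cE(\epsilon_K,K)\ge c\delta^{-s}$, and $\delta$ is arbitrary.
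\end{proof}

\subsection{Posterior contraction rate as a function of the bandwidth}
Put
\[
\epsilon_n^*=2^Dn^{-1/(2s+d)}\sqrt{\log n}.
\]
If $\epsilon_n^*\le\epsilon\le1$, then $\omega_\epsilon\le2^{1/2-D}n^{1/(2s+d)}$, so $\omega_\epsilon^{2s}\cN(\epsilon,\omega_\epsilon)\le n$. Hence there is a unique $\omega_n\ge\omega_\epsilon$ with
\begin{equation}\label{balance}
\omega_n^{2s}\,\cN(\epsilon,\omega_n)=n.
\end{equation}
With $r_n=\min\{1,\epsilon^2\omega_n\}$, define
\[
\gamma_n=\omega_n^{-s},\qquad \underline\gamma_n=\ell(1/r_n)^{-d'/2}\,\gamma_n .
\]

\begin{theorem}\label{posterior}
Under Assumption \ref{ass} and model \eqref{model}, let $n$ be sufficiently large and let $\epsilon\in[\epsilon_n^*,1]$ be deterministic. Each of the following holds with probability at least $1-1/n$ over the inputs.
\begin{enumerate}[(a)]
\item The GL-GP with $t=\epsilon^2$ and a suitable deterministic $K\asymp\cN(\epsilon,\omega_n)$ satisfies
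\[
\sup_{f_0\in\mathcal B^s}\E_\eta\int\|f-f_0\|_n^2\,d\Pi(f\mid y)\le C\gamma_n^2 .
\]
If $M$ is real analytic, a suitable deterministic $K$ gives this bound with $\gamma_n$ replaced by $(n/\log^dn)^{-s/(2s+d)}$.
\item If $M$ is $\ell$-lacunary, there is $f_0\in\mathcal B^s$, depending on $\epsilon$ and the inputs, such that with probability at least $1-1/n$ over the noise,
\[
\sup_w\ \Pi_w\big(\|f-f_0\|_n\le c\,\underline\gamma_n\mid y\big)\le\exp(-cn\underline\gamma_n^2).
\]
The supremum is over all nonincreasing nonnegative weights.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:post}, where we also see that $n\underline\gamma_n^2$ grows at least like a power of $n$. Because the supremum in (b) is taken after the data are observed, the bound covers $K$ and $t$ chosen by marginal likelihood. It also covers any hyperprior on $(K,t)$, since the posterior is then a mixture of the measures $\Pi_w(\cdot\mid y)$.

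\begin{corollary}
The rates in Theorem \ref{posterior} are as follows.
\begin{enumerate}[(a)]
\item If $\epsilon_n^*\le\epsilon=O(\epsilon_n^*)$, then $\gamma_n\asymp n^{-s/(2s+d)}$, the minimax rate.
\item If $\epsilon/\epsilon_n^*\to\infty$, there is a gauge for which $n^{s/(2s+d)}\underline\gamma_n\to\infty$.
\item If $\epsilon=n^{-a}$ for a fixed $a$ with $\frac1{4s+2D}<a<\frac1{2s+d}$, then
\[
\gamma_n\asymp\big(n^{1+2a(D-d)}\log^{D-d}n\big)^{-s/(2s+2D-d)}.
\]
\item If $\epsilon\ge n^{-1/(4s+2D)}$, then $\underline\gamma_n=\gamma_n=n^{-s/(2s+D)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $R_n=\omega_nr_n/\log(e/r_n)\ge1$. Then \eqref{balance} reads $\omega_n^{2s+d}R_n^{d'}=n$, so $n^{s/(2s+d)}\gamma_n=R_n^{d's/(2s+d)}$.
In (a), $\omega_n\ge\omega_\epsilon\asymp n^{1/(2s+d)}$, so $R_n$ is bounded.
In (b), suppose that $R_n$ is bounded along a subsequence. There $\omega_n\asymp n^{1/(2s+d)}$, so $\omega_nr_n/\log n\to\infty$, while $\log(e/r_n)\le\log(en)$. This is a contradiction. Thus $R_n\to\infty$, and it suffices to let $\ell(n)$ grow slowly enough.
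In (c), solving \eqref{balance} gives $r_n=n^{-b+o(1)}$ for some $b>0$, so $R_n\asymp\epsilon^2\omega_n^2/\log n$, and the formula follows.
In (d), $\omega_n=n^{1/(2s+D)}$ solves \eqref{balance} with $r_n=1$, and $\ell(1)=1$.
\end{proof}

\section{Discussion}

On real analytic manifolds, the suggestion of \cite{DWW} to choose $\epsilon$ from the geometry alone costs at most a logarithm. On general smooth manifolds the bandwidth must shrink with the sample size, and the bounds above say exactly how fast.

Several questions remain. We have not studied bandwidths below the critical order, where sampling noise in the graph eventually matters. Theorem \ref{posterior} assumes that all inputs are labeled, and its upper bound uses knowledge of $s$. Its lower bound concerns a deterministic $\epsilon$. It would be useful to know whether maximizing the marginal likelihood over $\epsilon$, as is done in \cite{DWW}, selects an admissible bandwidth on lacunary manifolds.

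\appendix

\section{Preliminary lemmas}

Throughout the appendices $\omega\ge\omega_\epsilon$, and we put
\[
\Lambda=\omega\log(1+\epsilon^2\omega).
\]
Then $\Lambda\ge\omega r\log2$, and $\Lambda\le\omega r$ when $r<1$. We also have
\begin{equation}\label{absorb}
1/\epsilon\le\omega,\qquad r^2/\epsilon^2\le\omega r,\qquad 1\le\log(e\omega)\le2\omega r\le3\Lambda .
\end{equation}
Indeed, if $r<1$ then $\log(e\omega)=\log(e/\epsilon)+\log(\epsilon\omega)\le2\epsilon^2\omega^2$, and the rest is immediate. So constants and fixed powers of $\omega$ or $1/\epsilon$ can be absorbed into $e^{C\omega r}$ or $e^{C\Lambda}$. We do this without comment.

\begin{lemma}\label{reg}
Fix $0<c_0\le1$. Let $\sQ=\sP$, or let $\sQ=\sP_n$ with $n\ge C(c_0)\,\omega^d\log n$. Then, with probability at least $1-n^{-2}$,
\[
\sQ(B(x,\delta))\asymp\delta^d,\qquad d_\epsilon(x)\asymp\epsilon^d,\qquad\rho_\epsilon(x)\asymp1
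\]
for all $x\in M$ and $c_0/\omega\le\delta\le1$. The implied constants do not depend on $c_0$.
\end{lemma}

\begin{proof}
The first estimate holds for $\sP$ and all $0<\delta\le1$. Partition $M$ into the Voronoi cells of a maximal $c_0/(4\omega)$-separated set. Each cell has diameter at most $c_0/(2\omega)$ and $\sP$-measure of order $(c_0/\omega)^d$. By the Chernoff and union bounds, with the stated probability $\sP_n$ and $\sP$ agree within a factor $2$ on every cell. This gives the first estimate for $\sP_n$. Since $\epsilon\ge1/\omega$, summing over dyadic annuli gives the second, and the third follows from it.
\end{proof}

We always work on this event, with $c_0$ small enough for the proof of Theorem \ref{lower}.

Let $\cG$ be the reproducing kernel Hilbert space of $k_\epsilon$ on $\R^D$, with norm $\|\cdot\|_\epsilon$. We complexify it when convenient. It is invariant under rigid motions, and the functions $e^{-|x|^2/4\epsilon^2}x^\alpha/\sqrt{(2\epsilon^2)^{|\alpha|}\alpha!}$ form an orthonormal basis \cite{SHS}. Its elements are entire, and the Cauchy--Schwarz inequality gives, for $x,y\in\R^D$,
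\begin{equation}\label{growth}
|F(x+\ii y)|\le e^{|y|^2/2\epsilon^2}\|F\|_\epsilon,\qquad |F(x)-F(y)|\le\epsilon^{-1}|x-y|\,\|F\|_\epsilon .
\end{equation}

Let $d\nu=d\sQ/(d_\epsilon\rho_\epsilon)\asymp\epsilon^{-d}d\sQ$, and let $\mathcal R:\cG\to L^2(\nu)$ be the restriction map. Then $\mathcal R\mathcal R^*(\rho_\epsilon f)=\rho_\epsilon T_\epsilon f$. Therefore the $\tau_i$ are the nonzero eigenvalues of $\mathcal R^*\mathcal R$. They obey the min-max principle for the quotient $\|F\|^2_{L^2(\nu)}/\|F\|_\epsilon^2$ on $\cG$, and there are corresponding orthonormal eigenvectors $F_i\in\cG$ with
\begin{equation}\label{span}
\HK=\rho_\epsilon^{-1}\operatorname{span}\{F_0,\ldots,F_{K-1}\}.
\end{equation}

The next lemma deals with the factor $\rho_\epsilon$. It is the reason that no smoothness of the density is needed. Fix a closed cube $\Omega\subset\R^D$ with $M$ in its interior.

\begin{lemma}\label{poly}
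For every $A\ge1$ there is $C_A$ such that every polynomial $h$ of degree at most $A\omega$ satisfies
\[
\|\rho_\epsilon h\|_\epsilon\le e^{C_A\Lambda}\sup_\Omega|h|.
\]
\end{lemma}

\begin{proof}
Assume $\sup_\Omega|h|=1$ and let $y\in M$. Let $Z\in\mathbb C^D$ have independent standard normal real and imaginary parts. The monomials $(\epsilon Z)^\alpha$ are orthogonal, with second moments $(2\epsilon^2)^{|\alpha|}\alpha!$. Expanding $h$ about $y$ and using the orthonormal basis above, we get
\[
\|k_\epsilon(\cdot,y)h\|_\epsilon^2=\E|h(y+\epsilon Z)|^2 .
\]
By Bernstein's inequality, a polynomial of degree $m$ bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|v\pm\sqrt{v^2-1}|^m$ at $v\in\mathbb C$. Apply this in each variable. As $y$ stays away from $\partial\Omega$, we obtain $|h(y+\zeta)|\le(1+C|\zeta|)^{DA\omega}$ for all $\zeta\in\mathbb C^D$.

If $\epsilon^2\omega\le1$, the expectation is therefore at most $\E e^{C\epsilon\omega|Z|}\le Ce^{C\epsilon^2\omega^2}$. If $\epsilon^2\omega\ge1$, the bound $(\E|Z|^m)^{1/m}\le C\sqrt m$ and Minkowski's inequality show that it is at most $(1+C\epsilon\sqrt\omega)^{2DA\omega}$. Both bounds are at most $e^{C\Lambda}$, with $C$ depending on $A$. Finally, $\rho_\epsilon h=\int k_\epsilon(\cdot,y)h\,d_\epsilon(y)^{-1}d\sQ(y)$ and $d_\epsilon^{-1}\le C\epsilon^{-d}$ on $M$, so the triangle inequality finishes the proof.
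\end{proof}

A \emph{patch} is, up to a rigid motion, a graph $\Gamma=\{(x,G(x)):x\in U\}$, where $U\subset\R^d$ is a closed cube and $G$ is smooth near $U$. The following is an anisotropic version of the piecewise Taylor argument of \cite{VZ,YD}. For the polynomial case, compare \cite{AP}.

\begin{lemma}\label{width}
For every patch $\Gamma$ and every $A\ge1$, there is a closed subspace $\mathcal Z\subset\cG$ of codimension at most $C_A\cN(\epsilon,\omega)$ such that
\[
\sup_\Gamma|F|\le e^{-A\Lambda}\|F\|_\epsilon\qquad\text{for all }F\in\mathcal Z .
\]
The codimension can be taken to be at most $C_A\cN_{\rm an}(\epsilon,\omega)$ if $G$ is real analytic, and at most $C_A\omega^d$ if $G$ is a polynomial.
\end{lemma}

\begin{proof}
Suppose that $\tilde F$ is holomorphic and bounded by $S$ on a polydisc with radii $R_i\ge e$. By Cauchy's estimates, its Taylor polynomial with degree less than $N_i$ in the $i$th variable approximates it on the unit polydisc within $CS\max_iR_i^{-N_i}$. We use this three times, with $\|F\|_\epsilon=1$. In each case \eqref{growth} and \eqref{absorb} give $S\le e^{C\Lambda}$, and a large enough $C_A$ makes the error at most $e^{-A\Lambda}$.

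\emph{The case $r=1$.} Let $\Gamma\subset[-R,R]^D$ and $\tilde F(v)=F(Rv)$. Take $R_i=e\sqrt{1+\epsilon^2\omega}$, so that $S\le e^{C\omega}$, and take $N_i=\lceil C_A\omega\rceil$. Let $\mathcal Z$ consist of those $F$ whose Taylor polynomial vanishes at the points corresponding to $\Gamma$. This imposes $O(\omega^D)$ continuous linear conditions, and only $O(\omega^d)$ if $G$ is a polynomial.

\emph{The case $r<1$.} Cover $U$ by $O(r^{-d})$ cubes $x_0+[-r,r]^d$ with $x_0\in U$. For each of them put
\[
\tilde F(v,v')=F\big(x_0+rv,\ G(x_0)+r\nabla G(x_0)v+C_0r^2v'\big).
\]
If $C_0$ is large enough in terms of the $C^2$ norm of $G$, the unit polydisc covers the part of $\Gamma$ above the cube. Take radii $e$ for $v$ and $e/r$ for $v'$, so that the argument of $F$ has imaginary part $O(r)$. Take $N_i=\lceil C_A\Lambda\rceil$ for $v$ and $N_i=\lceil C_A\Lambda/\log(e/r)\rceil$ for $v'$. Require all these Taylor polynomials to vanish. Since $\Lambda\asymp\omega r\ge\log(e/r)$, the number of conditions is $O\big(r^{-d}\Lambda^d(\Lambda/\log(e/r))^{d'}\big)=O(\cN)$.

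\emph{Analytic $G$, any $r$.} Cover $U$ by $O(r^{-d})$ cubes $x_0+[-c_1r,c_1r]^d$, with $c_1$ small in terms of the complex neighborhood to which $G$ extends. Use $\tilde F(v)=F(x_0+c_1rv,G(x_0+c_1rv))$ with $R_i=e$ and $N_i=\lceil C_A\Lambda\rceil$. The imaginary part is again $O(r)$, and there are $O((\Lambda/r)^d)=O(\cN_{\rm an})$ conditions. When $r<1$ this is $O(\omega^d)$, which completes the polynomial case.
\end{proof}

\section{Proof of Theorem \ref{upper}}\label{app:upper}

As in \cite{RR}, we first approximate $f$ by a function with a very small spectral tail and then truncate. Here that function is an ambient polynomial.

Let $f\in\mathcal B^s$. Using a tubular neighborhood and a cutoff, extend $f$ to $\R^D$ with bounded $B^s_{\infty,\infty}$ norm. Jackson's theorem gives a polynomial $h$ of degree at most $\omega$ with $\sup_\Omega|f-h|\le C\omega^{-s}$. By Lemma \ref{poly}, $\|\rho_\epsilon h\|_\epsilon\le e^{C_1\Lambda}$. Let $F$ be the component of $\rho_\epsilon h$ orthogonal in $\cG$ to $F_0,\ldots,F_{K-1}$. By \eqref{span}, $h-F/\rho_\epsilon\in\HK$.

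Cover $M$ by finitely many patches and intersect the subspaces given by Lemma \ref{width}. The min-max principle shows that $\tau_K\le\nu(M)e^{-2A\Lambda}$ for $K\ge C_A\cN$, or for $K\ge C_A\cN_{\rm an}$ if $M$ is analytic. Since $\|F\|_{L^2(\nu)}^2\le\tau_K\|F\|_\epsilon^2$,
\[
\|F\|_{L^2(\sQ)}\le Ce^{(C_1-A)\Lambda}.
\]
The constant $C_1$ does not depend on $A$. By \eqref{absorb}, a large $A$ makes the right side at most $C\omega^{-s}$. This proves (b).

For (a), let $S=\sup_M|F|$ and $L=e^{C_1\Lambda}/\epsilon$. By \eqref{growth}, $S\le L$, and $|F|\ge S/2$ on a ball of radius $S/(2L)$ centered on $M$. Hence $S^{d+2}\le CL^d\|F\|^2_{L^2(\sP)}$. A larger $A$ gives $S\le C\omega^{-s}$. \qed

\section{Proof of Theorem \ref{lower}}\label{app:lower}

Use the coordinates $(u,z)$ of Definition \ref{lac} and put
\[
q=\frac{\omega r}{\ell(1/r)\log(e/r)}\le\omega r .
\]
Consider the functions $z^\beta e^{\ii k\cdot u}$ with integer exponents $0\le\beta_j\le q$ and $0\le k_j\le\omega$. List them as $\chi_1,\ldots,\chi_N$ in increasing lexicographic order of $(\beta_1,\ldots,\beta_{d'},k_1,\ldots,k_d)$. Then $\cN_\ell\le N\le C\cN$ and $\log N\le C\omega r$. Let $\mathsf U$ be the probability measure on $\Gamma_1$ under which $u$ is uniform on $[0,2\pi]^d$.

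\subsection{A lower bound for geometric means on $\Gamma_1$}
The main estimate says that a combination of the $\chi_i$ cannot be much smaller on $\Gamma_1$ than its leading coefficient. In the proof, independent angles are replaced one at a time by the angles $b_ju_1$. This is in the spirit of the Boyd--Lawton limit for Mahler measures \cite{Lawton}.

\begin{lemma}\label{key}
Let $\Psi=\sum_{i\le m}\theta_i\chi_i$, where $m\le N$ and $\theta_m\ne0$. Then
\[
\int\log|\Psi|\,d\mathsf U\ge\log|\theta_m|-C\omega r .
\]
\end{lemma}

\begin{proof}
Let $J$ be the least integer $J\ge1$ with $b_{J-1}\ge1/r$. Since $\ell(1/r)\le\log(e/r)\le1/r$, we have $b_J\ge r^{-3}\ge\omega/q$. Either $J=1$ or $b_{J-2}<1/r$. In both cases $m_{J+d'}\le\ell(1/r)$ and $\log b_{J+d'}\le C\log(e/r)$. Thus
\begin{equation}\label{J}
\omega\le qb_J,\qquad q\log(2/a_{J+d'})\le C\omega r .
\end{equation}

Let $U_1,\ldots,U_d,\Theta_1,\Theta_2,\ldots$ be independent and uniform on $[0,2\pi]$, and write $U=(U_1,\ldots,U_d)$. Let $g_j$ be the sum of the first $j$ terms of $g$, and put
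\[
Z_j=\sum_{i>j}a_i\cos(\Theta_i)\,\mathbf e_i,\qquad I_j=\E\log\big|\Psi\big(U,\,g_j(U_1)+Z_j\big)\big| .
\]
The integrands have a common upper bound, and $g_j(U_1)+Z_j\to g(U_1)$. By Fatou's lemma, $\int\log|\Psi|\,d\mathsf U\ge\limsup I_j$. Since $\sum1/b_j<\infty$, it suffices to prove
\begin{equation}\label{two}
I_J\ge\log|\theta_m|-C\omega r,\qquad\text{and}\qquad I_{j+1}\ge I_j-Cq/b_j\quad(j\ge J).
\end{equation}

\emph{Step 1: the first inequality.} For $a>0$, $\zeta\in\mathbb C$ and a uniform angle $\Theta$, Jensen's formula gives $\E\log|a\cos\Theta-\zeta|\ge\log(a/2)$. Each coordinate of $z$ contains exactly one of the angles $\Theta_{J+1},\ldots,\Theta_{J+d'}$. Factor $\Psi$ as a polynomial in $z_1$ and average over the angle in $z_1$, with all other variables fixed. This replaces $\Psi$ by its coefficient of the highest power of $z_1$, at a loss of at most $q\log(2/a_{J+d'})$. Do the same for $z_2,\ldots,z_{d'}$. Then average over $U_1,\ldots,U_d$ in turn. By Jensen's formula, each of these averages passes to the leading coefficient with no loss. We arrive at $\theta_m$, and \eqref{J} bounds the total loss.

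\emph{Step 2: comparing $I_j$ and $I_{j+1}$.} Let $j\ge J$ and assume inductively that $I_j>-\infty$. Put
\[
b=b_{j+1},\qquad\Theta=bU_1\bmod2\pi,\qquad Z=a_{j+1}\cos(\Theta)\,\mathbf e_{j+1}+Z_{j+1}.
\]
Then $\Theta$ is uniform, $Z$ has the law of $Z_j$, and $g_{j+1}(U_1)+Z_{j+1}=g_j(U_1)+Z$. Given $\Theta$, $Z$ and $U'=(U_2,\ldots,U_d)$, the point $e^{\ii U_1}$ is uniform on the $b$th roots of $e^{\ii\Theta}$.

For fixed $(Z,U')$, the function $x\mapsto\Psi((x,U'),g_j(x)+Z)$ is a trigonometric polynomial with frequencies in $[-d'qb_j,\ \omega+d'qb_j]$. Almost surely it is not identically zero, because $I_j>-\infty$. Its modulus is therefore $H\prod_l|e^{\ii x}-\alpha_l|$, where $H>0$ and the $\alpha_l$ are measurable functions of $(Z,U')$. By \eqref{J} there are at most $(2d'+1)qb_j$ factors. Averaging over the whole circle, and over the $b$th roots of $e^{\ii\Theta}$, gives respectively
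\[
I_j=\E\Big[\log H+\frac1b\sum_l\log\max\{1,|\alpha_l^b|\}\Big],\qquad
I_{j+1}=\E\Big[\log H+\frac1b\sum_l\log|e^{\ii\Theta}-\alpha_l^b|\Big].
\]
For every $\zeta\in\mathbb C$ we have $|e^{\ii\Theta}-\zeta|\ge\max\{1,|\zeta|\}\,|\sin(\Theta-\arg\zeta)|$. With $\varphi_l=\arg\alpha_l^b$, this yields
\begin{equation}\label{loss}
I_{j+1}\ge I_j-\frac1b\,\E\sum_l\log\frac1{|\sin(\Theta-\varphi_l)|}.
\end{equation}

\emph{Step 3: bounding the loss.} The angle $\varphi_l$ depends on $\Theta$, but only through $Z$, where $\cos\Theta$ is blurred by the next term in the same coordinate. Let $\Theta'=\Theta_{j+1+d'}$ and $\delta=a_{j+1+d'}/a_{j+1}\le1$. Condition on $U'$ and on all the $\Theta_i$ other than $\Theta'$. Then $\varphi_l$ is a function of $Y=\cos\Theta+\delta\cos\Theta'$; set it to $0$ where there are fewer than $l$ factors. The density of $\cos\Theta'$ lies in $L^{3/2}$. So $(\Theta,Y)$ has a density on $[0,2\pi]\times[-2,2]$ with $L^{3/2}$ norm at most $C\delta^{-1/3}$. By H\"older's inequality,
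\[
\E|\sin(\Theta-\varphi_l(Y))|^{-1/6}\le C\delta^{-1/3}\Big(\int_{-2}^2\!\int_0^{2\pi}|\sin(x-\varphi_l(y))|^{-1/2}dx\,dy\Big)^{1/3}\le C\delta^{-1/3}.
\]
By concavity of the logarithm, each term of the sum in \eqref{loss} has expectation at most $C+2\log(1/\delta)\le Cj3^j\le Cb_j$. The loss in \eqref{loss} is thus at most $Cqb_j^2/b_{j+1}=Cq/b_j$. This proves \eqref{two}.
\end{proof}

\subsection{A lower bound for the eigenvalues}
We pass from leading coefficients to determinants, as in the theory of the transfinite diameter \cite{Zak}. Because Lemma \ref{key} bounds the mean of the logarithm, the determinants may be evaluated at random points.

\begin{proposition}\label{eig}
Under the hypotheses of Theorem \ref{lower}, and with the probability stated there, $\tau_{K-1}\ge e^{-C\Lambda}$.
\end{proposition}

\begin{proof}
Let $X_1,\ldots,X_N$ be i.i.d.\ from $\mathsf U$. Put $\Delta_m=\det(\chi_i(X_l))_{i,l\le m}$ and $\Delta_0=1$. As a function of $X_m$, the determinant $\Delta_m$ is a combination of $\chi_1,\ldots,\chi_m$ in which $\chi_m$ has coefficient $\Delta_{m-1}$. Lemma \ref{key} and induction give $\E\log|\Delta_N|\ge-CN\omega r$. Also $|\Delta_N|\le N^N$, because $|\chi_i|\le1$ on $\Gamma_1$. Markov's inequality for $N\log N-\log|\Delta_N|$ shows that, with probability at least $1/2$,
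\begin{equation}\label{good}
\det\Big(\sum_{l=1}^N\chi(X_l)\chi(X_l)^*\Big)^{1/N}=|\Delta_N|^{2/N}\ge e^{-C\omega r},\qquad \chi=(\chi_1,\ldots,\chi_N)^\top .
\end{equation}

Let $\Sigma=\int_{\Gamma_1}\chi\chi^*d\sQ$. We claim that $(\det\Sigma)^{1/N}\ge e^{-C\omega r}$. By Minkowski's determinant inequality, $\det^{1/N}$ is superadditive on positive semidefinite matrices, and hence concave and monotone. Note that $\sP\ge c_1\mathsf U$ for some $0<c_1<1$. For $\sQ=\sP$, concavity gives $(\det\Sigma)^{1/N}\ge(c_1/N)\,\E|\Delta_N|^{2/N}$, and the claim follows.

For $\sQ=\sP_n$, generate each $x_i$ from $\mathsf U$ with probability $c_1$, and from $(\sP-c_1\mathsf U)/(1-c_1)$ otherwise. Except with probability $e^{-cn}$, at least $c_1n/2$ points come from $\mathsf U$. Form $L=\lfloor c_1n/(2N)\rfloor$ disjoint blocks of $N$ such points. By Hoeffding's inequality, at least $L/4$ blocks satisfy \eqref{good}, except with probability $e^{-L/8}$. Since $n\ge C\cN\log n$, these two probabilities and the one in Lemma \ref{reg} sum to at most $1/n$. Superadditivity gives $(\det\Sigma)^{1/N}\ge(L/4n)e^{-C\omega r}$, and $L/n\ge c/N$. This proves the claim.

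All eigenvalues of $\Sigma$ are at most $\operatorname{tr}\Sigma\le N$. So the $\lceil N/2\rceil$th largest is at least $\min\{1,N^{-2}(\det\Sigma)^{2/N}\}$. Hence there is a subspace $\mathcal Y\subset\mathbb C^N$ of dimension $\lceil N/2\rceil\ge K$ such that
\[
\Big\|\sum\theta_i\chi_i\Big\|_{L^2(\sQ)}\ge e^{-C_1\omega r}|\theta|\qquad\text{for all }\theta\in\mathcal Y .
\]

On $\Omega$ we have $|k\cdot u|\le C\omega$ and $|z^\beta|\le e^{Cq}$. In $\sum\theta_i\chi_i$, replace each $e^{\ii k\cdot u}$ by its Taylor polynomial of degree less than $m=\lceil A\omega\rceil$. The error in each exponential is at most $(C\omega)^m/m!\le e^{-A\omega}$ on $\Omega$, if the constant $A$ is large. Increasing $A$ if necessary, we obtain a polynomial $h_\theta$ on $\R^D$, linear in $\theta$ and of degree at most $C\omega$, with
\[
\sup_\Omega\Big|h_\theta-\sum\theta_i\chi_i\Big|\le\tfrac12e^{-C_1\omega}|\theta|,\qquad\sup_\Omega|h_\theta|\le e^{C\omega r}|\theta| .
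\]
For $\theta\in\mathcal Y$ it follows that $\|\rho_\epsilon h_\theta\|_{L^2(\nu)}\ge e^{-C\Lambda}|\theta|$, while Lemma \ref{poly} gives $\|\rho_\epsilon h_\theta\|_\epsilon\le e^{C\Lambda}|\theta|$. The min-max principle completes the proof.
\end{proof}

\subsection{Conclusion of the proof}
Let $h\in\HK$ with $\|h\|_{L^2(\sQ)}\le1$. By \eqref{span} and Proposition \ref{eig}, $h=F/\rho_\epsilon$ with $\|F\|_\epsilon\le\tau_{K-1}^{-1/2}\|F\|_{L^2(\nu)}\le e^{C_2\Lambda}$. Apply Lemma \ref{width} to the polynomial patch $\Gamma_0$ with $A=C_2+3(s+1)$. Let $V$ be the space of restrictions to $\Gamma_0$ of the functions in $\rho_\epsilon^{-1}\mathcal Z^\perp$. Splitting $F$ along $\mathcal Z\oplus\mathcal Z^\perp$ and using \eqref{absorb}, we find
\begin{equation}\label{V}
\dim V\le C_3\omega^d,\qquad\operatorname{dist}(h,V)\le C\omega^{-s-1}.
\end{equation}
Here and below, distances are taken in $L^2(\sQ|_{\Gamma_0})$.

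We finish with the usual bump construction. Choose $L=\lceil2C_3\omega^d\rceil$ disjoint balls $B(y_l,\delta)$, with $y_l\in\Gamma_0$ and $\delta=c/\omega$, that meet $M$ only in $\Gamma_0$. Let $\psi$ be smooth, supported in the unit ball, and equal to $1$ on $B(0,1/2)$. Put $f_l=c'\delta^s\psi((\cdot-y_l)/\delta)$. For small $c'$, every combination of the $f_l$ with coefficients in $[-1,1]$ lies in $\mathcal B^s$. By Lemma \ref{reg}, we may scale the $f_l$ down so that they have a common squared norm $v\ge c\,\omega^{-2s-d}$. They are orthogonal. So for independent uniform signs $\varsigma_l$, with $P_V$ the orthogonal projection onto $V$,
\[
\E\operatorname{dist}\Big(\sum\varsigma_lf_l,\,V\Big)^2=Lv-\sum_l\|P_Vf_l\|^2\ge(L-\dim V)v\ge c\,\omega^{-2s}.
\]
Thus some $f\in\mathcal B^s$ is at distance at least $c\,\omega^{-s}$ from $V$. Its best approximation $h$ from $\HK$ has norm at most $1$ in $L^2(\sQ)$. By \eqref{V}, $\|f-h\|_{L^2(\sQ)}\ge c\,\omega^{-s}-C\omega^{-s-1}$. This proves the theorem when $\omega$ exceeds a constant. Otherwise $K\le\omega^D\le C\omega^d$, and the bump construction applies directly to $V=\HK|_{\Gamma_0}$. \qed

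\section{Proof of Theorem \ref{posterior}}\label{app:post}

Take $\omega=\omega_n$. By \eqref{balance}, $n\gamma_n^2=\cN$, $n\underline\gamma_n^2=\cN_\ell$ and $n^{1/(2s+D)}\le\omega\le n$. Hence $n/\cN$ and $\cN_\ell\ge\omega^d/\log^{d'}(e\omega)$ both grow at least like a power of $n$. In particular, the sample size conditions of Theorems \ref{upper} and \ref{lower} hold for large $n$.

Let $\Phi=\sqrt n\,[\tilde v_0,\ldots,\tilde v_{n-1}]$. Its columns are orthogonal for the weights $\rho_\epsilon(x_i)/d_\epsilon(x_i)$, whose ratios are bounded by Lemma \ref{reg}. Therefore
\begin{equation}\label{riesz}
\|\Phi\theta\|_n\asymp|\theta|\qquad\text{for all }\theta\in\R^n .
\end{equation}
We have $\mathsf H_w=\Phi W\Phi^\top$ with $W=\operatorname{diag}(w_i)$. The posterior is $N(\hat f,\sigma^2S)$, where $S=\mathsf H_w(\mathsf H_w+\sigma^2I)^{-1}$ and $\hat f=Sy$. Note that $0\le S\le I$.

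\subsection*{Part (a)}
Take $K=\lceil C\cN\rceil$ as in Theorem \ref{upper}. With $t=\epsilon^2$ we have $e^{-1}\le w_i\le1$ for $i<K$. So $\mathsf H_w$ has range $\HK$, and by \eqref{riesz} its nonzero eigenvalues are at least $cn$. The expected posterior loss equals
\[
\|(I-S)f_0\|_n^2+\frac{\sigma^2}n\operatorname{tr}(S^2+S)\le\Big(\cE(\epsilon,K)+\frac Cn\Big)^2+\frac{2\sigma^2K}n\le C\gamma_n^2 .
\]
If $M$ is analytic, we also have $\omega_\epsilon^{2s}\cN_{\rm an}(\epsilon,\omega_\epsilon)\le n$, because $\epsilon^2\omega_\epsilon\le1$. Use the same argument with $K=\lceil C\cN_{\rm an}\rceil$ and the solution $\omega\ge\omega_\epsilon$ of $\omega^{2s}\cN_{\rm an}(\epsilon,\omega)=n$. This solution satisfies $\omega\ge c(n/\log^dn)^{1/(2s+d)}$.

\subsection*{Part (b)}
Let $K=\lfloor\cN_\ell/2\rfloor$. Theorem \ref{lower} gives $f_0\in\mathcal B^s$ at $\|\cdot\|_n$-distance at least $c\gamma_n$ from $\HK$. Write $f_0=\Phi\theta^0$ on the inputs. Let $\xi$ be the unit vector proportional to $(\theta_i^01_{\{i\ge K\}})_i$. By \eqref{riesz}, $\xi^\top\theta^0\ge c\gamma_n$.

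Each partial sum $\sum_{i\le m}\xi_i(\Phi^\top\eta)_i$ is centered Gaussian, with variance at most $Cn$ by \eqref{riesz}. With probability at least $1-1/n$, all of these sums are bounded in absolute value by $C\sqrt{n\log n}$. On this event, summation by parts shows that all nonincreasing nonnegative weights satisfy
\begin{equation}\label{abel}
|\xi^\top W\Phi^\top\eta|\le Cw_K\sqrt{n\log n}.
\end{equation}
We now fix any such weights and distinguish two cases.

\emph{If $w_K\le1/n$, the posterior mean is far from $f_0$.} The identity $\sigma^2\hat f=\mathsf H_w(y-\hat f)$ shows that $\hat f=\Phi\hat\theta$ with $\hat\theta=\sigma^{-2}W\Phi^\top(f_0-\hat f+\eta)$. We have $|W\xi|\le1/n$, and $|\Phi^\top v|\le Cn\|v\|_n$ for every $v\in\R^n$. Together with \eqref{riesz} and \eqref{abel}, these give
\[
c\gamma_n\le\xi^\top\theta^0\le|\theta^0-\hat\theta|+|\xi^\top\hat\theta|\le C\|f_0-\hat f\|_n+C\sqrt{(\log n)/n}.
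\]
Since $n\gamma_n^2/\log n\to\infty$, we get $\|f_0-\hat f\|_n\ge2c_1\gamma_n$ for large $n$. The ball $\{\|f-f_0\|_n\le c_1\gamma_n\}$ then lies in a half-space at Euclidean distance at least $c_1\sqrt n\,\gamma_n$ from $\hat f$. The posterior variance in any direction is at most $\sigma^2$. So this ball has posterior mass at most $\exp(-c_1^2n\gamma_n^2/2\sigma^2)$.

\emph{If $w_K>1/n$, the posterior is too spread out.} By \eqref{riesz}, $\mathsf H_w$ has at least $K$ eigenvalues above a positive constant, and so does $\sigma^2S$. The projection of the posterior onto the span of the corresponding $K$ eigenvectors has a density bounded by $C^K$. A ball of radius $\delta\sqrt K$ in $\R^K$ has volume at most $(C\delta)^K$. So for a small constant $\delta$, every $\|\cdot\|_n$-ball of radius $\delta\sqrt{K/n}$ has posterior mass at most $e^{-K}$.

Since $K\asymp n\underline\gamma_n^2$ and $\underline\gamma_n\le\gamma_n$, the two cases together prove (b). \qed

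\end{document}
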